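# Convergence in the Large of Adaptive Systems and the Spectrum of the Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive control with a persistently exciting reference state is uniformly asymptotically stable in the large. Jenkins, Annaswamy, Lavretsky and Gibson showed by scalar examples that it need not be exponentially stable in the large. We determine what replaces exponential decay for the single-input, state-feedback scheme with an open-loop reference model. Exponential stability in the large fails for every plant order $n$ and every bounded command. Under persistent excitation, the worst-case time for the Lyapunov function to fall from $\zeta$ to $\eta\le\zeta/2$ has exact order $\zeta+\log(\zeta/\eta)$. If the reference state is also stationary, the supremum of the guaranteed slopes of linear decay is an explicit number $\mu$. It is the power left in that state after its strongest symmetric set of at most $n-1$ spectral lines is removed. The worst-case time to reach a fixed level is asymptotic to $\zeta/\mu$ when this set carries no power, and for finite sums of sinusoids when it has exactly $n-1$ lines.

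## 1. Introduction

Parameter convergence in adaptive control rests on persistent excitation. Morgan and Narendra [1] characterized uniform asymptotic stability of the underlying linear time-varying equations. Boyd and Sastry [2] expressed the condition through the spectrum of the command: identifying $n$ parameters takes at least $n$ spectral points. Convergence rates have since been obtained by averaging for slow adaptation [3], and by direct estimates or strict Lyapunov functions [4, 5, 6].

In closed loop the regressor depends on the initial condition, and so do the resulting rates. Jenkins, Annaswamy, Lavretsky and Gibson [7, Theorems 4, 5 and 7] showed that this dependence is unavoidable. They proved uniform asymptotic stability in the large, using excitation windows of length of order $|z_0|^4$, where $z_0$ is the initial error. For a scalar plant with a constant command they bounded the convergence time below by a multiple of $|z_0|$, which rules out exponential stability in the large. They also observed that adaptation in this example slows as the parameter error grows. Nouwens, Annaswamy and Lavretsky [8] found regions of bounded error velocity for higher-order plants. To our knowledge, matching upper and lower bounds have not been given.

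This paper gives such bounds for the system of [7, Section 3.2], together with their leading constant.

- For every plant and bounded command, the convergence time grows at least like $|z_0|^2$ along every ray of initial conditions outside one subspace of dimension $n-1$. Under persistent excitation this order is exact (Theorem 3).
- For every stationary, persistently exciting reference state, the supremum of the guaranteed slopes of decay of the Lyapunov function is a spectral quantity $\mu$ (Theorem 5). This is a quantitative counterpart of the condition in [2].
- For two classes of references, $\mu$ gives the worst-case settling time to leading order (Theorem 6). Among exciting references, these include all stationary ones if $n=1$ and all finite sums of sinusoids if $n=2$. They also include such sums with zero mean if $n$ is odd, and with nonzero mean if $n$ is even.

Section 2 fixes definitions, Section 3 establishes the rates, and Section 4 constructs the slowest trajectories. Section 5 gives examples and Section 6 concludes.

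## 2. Stability and Excitation Definitions

We write $|\cdot|$ for the Euclidean and induced norms, and $|y|_Q^2=y^*Qy$ for a fixed real $Q\succ0$. The letter $K$ denotes positive constants that do not depend on the solution or the initial time.

**Definition 1 (Stability).** Consider $\dot z=f(z,t)$ with $f(0,t)=0$. Suppose that a positive definite quadratic form $V$ is nonincreasing along solutions, and write $V(t)=V(z(t))$. The *settling time* is
$$\mathcal T(\zeta,\eta)=\inf\{\tau\ge0:\ V(t_0)\le\zeta\Rightarrow V(t_0+\tau)\le\eta\ \text{ for all solutions and all }t_0\ge0\}.$$
The origin is

(i) *uniformly asymptotically stable in the large* (UASL) if $\mathcal T(\zeta,\eta)<\infty$ for all $\zeta,\eta>0$;

(ii) *exponentially stable in the large* (ESL) if there are $\kappa,\nu>0$ such that $|z(t)|\le\kappa|z(t_0)|\mathrm e^{-\nu(t-t_0)}$ for all solutions and $t\ge t_0\ge0$.

**Definition 2 (Excitation).** A bounded Lipschitz function $y:[0,\infty)\to\mathbb R^n$ is

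(i) *persistently exciting* (PE) if there are $T,\alpha>0$ with $\int_\tau^{\tau+T}yy^{\mathsf T}dt\succeq\alpha I$ for all $\tau\ge0$;

(ii) *stationary* [2] if, for each $a\ge0$, $L^{-1}\int_\tau^{\tau+L}y(t+a)y(t)^{\mathsf T}dt$ converges as $L\to\infty$, uniformly in $\tau\ge0$.

In case (ii), Bochner's theorem gives a finite symmetric *spectral measure* $\sigma$ such that
$$\lim_{L\to\infty}\frac1L\int_\tau^{\tau+L}y(t+a)^{\mathsf T}Qy(t)\,dt=\int \mathrm e^{i\omega a}\,d\sigma(\omega).$$
Its atoms are the *spectral lines*. A constant contributes one line and a sinusoid two.

## 3. Convergence Rates of Adaptive Systems

### 3.1. Model reference adaptive control

Let $A\in\mathbb R^{n\times n}$ be Hurwitz and $B\in\mathbb R^n$ nonzero. Let $A^{\mathsf T}P+PA=-Q$ and $C=PB$. The plant, reference model and controller are
$$\dot x=Ax-B\theta^{\mathsf T}x+Bu,\qquad \dot x_m=Ax_m+Br,\qquad u=\hat\theta^{\mathsf T}x+r,\qquad \dot{\hat\theta}=-xC^{\mathsf T}e,$$
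where $e=x-x_m$. Throughout, $r$ is bounded and piecewise continuous, and $x_m$ is a fixed solution on $[0,\infty)$. Thus $x_m$ is Lipschitz and $|x_m|\le\beta$ for some $\beta$.

With $\phi=\hat\theta-\theta$, the error $z=(e,\phi)$ obeys
$$\dot e=Ae+B\phi^{\mathsf T}x,\qquad \dot\phi=-xC^{\mathsf T}e,\qquad x=x_m+e,\tag{1}$$
and
$$V=e^{\mathsf T}Pe+|\phi|^2,\qquad \dot V=-|e|_Q^2.\tag{2}$$
A constant adaptation gain $\Gamma\succ0$ reduces to this case in the coordinates $\Gamma^{1/2}x$, $\Gamma^{-1/2}\phi$.

**Lemma 1.** *If $x_m$ is PE, there is $c>0$ such that every solution satisfies*
$$V(\tau)-V(\tau+T)\ge c\min\{1,V(\tau)\}.$$

The idea that a large parameter error forces a tracking error is classical [1, 9]. What matters here is that neither $c$ nor the window depends on the solution.

*Proof.* Let $I=[\tau,\tau+T]$ and $d^2=\int_I|e|_Q^2=V(\tau)-V(\tau+T)$. It suffices to show that $V(\tau)\le Kd^2$ whenever $d$ is below a fixed threshold.

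Assume $d\le1$, and write $\phi(\tau)=\rho w$ with $\rho\ge0$ and $|w|=1$. By (1), $|\phi-\rho w|\le Kd$ on $I$. Take a Lipschitz cutoff $\chi:I\to[0,1]$, fixed up to translation, that vanishes at the endpoints and has $\beta^2\int_I(1-\chi)\le\alpha/2$. Put $g=\chi w^{\mathsf T}x_m$.

Since $B\phi^{\mathsf T}x=\dot e-Ae$ and $g,\dot g$ are bounded, integration by parts gives $|\int_Ig\,\phi^{\mathsf T}x|\le Kd$. Substituting $\phi^{\mathsf T}x=\rho w^{\mathsf T}x_m+\rho w^{\mathsf T}e+(\phi-\rho w)^{\mathsf T}x$ yields
$$\alpha\rho/2\le Kd(1+\rho).$$
For small $d$ this gives $\rho\le Kd$. At some $t\in I$ we have $|e(t)|_Q^2\le d^2/T$. Hence $V(\tau)\le V(t)+d^2\le Kd^2$. ∎

The opposite bound comes from an indefinite quadratic function. For $y\in\mathbb R^n$ put $y_\perp=y-B\,C^{\mathsf T}y/C^{\mathsf T}B$.

**Lemma 2.** *For each $\lambda>0$ there is $k>0$ such that every solution of $\dot y=Ay+Bu$, with any input $u$, satisfies*
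$$|y|_Q^2+(1+\lambda)\tfrac{d}{dt}\big(y_\perp^{\mathsf T}Py_\perp\big)\le k(C^{\mathsf T}y)^2.\tag{3}$$
*With $U=|\phi-kC|^2+(C^{\mathsf T}e)^2/C^{\mathsf T}B-\lambda e_\perp^{\mathsf T}Pe_\perp$, every solution of (1) satisfies*
$$\big(\sqrt{V(t)}+k|C|\big)^2\ge U(t)\ge U(t_0)-k|C|^2\beta^2(t-t_0).\tag{4}$$

*Proof.* Since $y_\perp^{\mathsf T}PB=0$,
$$\tfrac d{dt}\big(y_\perp^{\mathsf T}Py_\perp\big)=2y_\perp^{\mathsf T}PAy=-|y_\perp|_Q^2+O(|y_\perp||C^{\mathsf T}y|).$$
The left side of (3) is therefore at most $-\lambda|y_\perp|_Q^2+K|y_\perp||C^{\mathsf T}y|+K(C^{\mathsf T}y)^2$. Completing the square proves (3).

Next, $e^{\mathsf T}Pe=e_\perp^{\mathsf T}Pe_\perp+(C^{\mathsf T}e)^2/C^{\mathsf T}B$, so
$$U=V-(1+\lambda)e_\perp^{\mathsf T}Pe_\perp-2kC^{\mathsf T}\phi+k^2|C|^2.$$
This gives the first inequality in (4). The second follows from (3) with $y=e$:
$$\dot U\ge-k(C^{\mathsf T}e)^2+2k(C^{\mathsf T}x)(C^{\mathsf T}e)=k(C^{\mathsf T}x)^2-k(C^{\mathsf T}x_m)^2.\qquad∎$$

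**Theorem 3.**

(i) *Let $z_*=(e_*,\phi_*)$ satisfy $(C^{\mathsf T}e_*,\phi_*)\ne0$. There is $c_*>0$ such that, for all large $\rho$ and all $t_0$, the solution with $z(t_0)=\rho z_*$ has $V(t_0+c_*\rho^2)\ge c_*\rho^2$. In particular, (1) is never ESL.*

(ii) *If $x_m$ is PE, then (1) is UASL, and for all $0<\eta\le\zeta/2$,*
$$K^{-1}\Big(\zeta+\log\frac\zeta\eta\Big)\le\mathcal T(\zeta,\eta)\le K\Big(\zeta+\log\frac\zeta\eta\Big).$$

*Proof of (i).* For small $\lambda$, the quadratic polynomial $\rho\mapsto U(\rho z_*)$ has a positive leading coefficient. Now apply (4). ESL would instead give $V(t_0+c_*\rho^2)\to0$ as $\rho\to\infty$.

*Proof of (ii).* By Lemma 1 and concavity of the logarithm, $V+\log V$ drops by at least $c$ on each window of length $T$ along a nonzero solution. Hence
$$\mathcal T(\zeta,\eta)\le T+\frac Tc\Big(\zeta-\eta+\log\frac\zeta\eta\Big),\qquad 0<\eta\le\zeta,\tag{5}$$
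which gives the upper bound.

For the lower bound, $\dot V\ge-KV$ gives $\mathcal T\ge K^{-1}\log(\zeta/\eta)$. This suffices when $\zeta$ is bounded. For large $\zeta$, (4) with $e(t_0)=0$ and $|\phi(t_0)|^2=\zeta$ also gives $\mathcal T(\zeta,\zeta/2)\ge\zeta/K$. ∎

### 3.2. Stationary references

From now on $x_m$ is PE and stationary, with spectral measure $\sigma$. Define
$$\sigma_*=\max\{\sigma(S):\ S=-S,\ \#S\le n-1\},\qquad \mu=\sigma(\mathbb R)-\sigma_*.\tag{6}$$
The maximum exists because only finitely many atoms exceed any given positive mass.

The pair $(A,B)$ is controllable, since otherwise $w^{\mathsf T}x_m\to0$ for some $w\ne0$. Consequently $w\mapsto w^{\mathsf T}\operatorname{adj}(sI-A)B$ is a bijection onto the polynomials of degree at most $n-1$. The coefficient of $s^{n-1}$ is $w^{\mathsf T}B$.

Put $h_\omega=(i\omega I-A)^{-1}B$. On a window $I=[\tau,\tau+L]$ we use the inner product $\langle f,g\rangle_I=L^{-1}\int_If^{\mathsf T}Qg$ and its norm $\|\cdot\|_I$.

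**Lemma 4.** *Let $\epsilon>0$ and $M\in\mathbb R^{n\times n}$. For every sufficiently large $L$ there is $\zeta_0\ge1$ such that, for all solutions and all $\tau$, $V(\tau)\ge\zeta_0$ implies*
$$|\langle Mx,x_m\rangle_I|\le\sqrt{\sigma_*}\,\|Mx\|_I+\epsilon(1+\|x\|_I^2).\tag{7}$$

The lemma says that a plant with a large parameter error can follow at most $n-1$ lines of the reference. It does not require the current controller gain to be stabilizing.

*Proof.* Write $D=d/dt$, and choose $\epsilon'>0$ with $\epsilon'|My|_Q\le\epsilon|y|_Q$ for all $y$.

*Step 1.* We claim that for all large $L$, all $\tau$, and all nonzero real polynomials $p$ of degree at most $n-1$,
$$p(D)y=0\text{ on }I\quad\Longrightarrow\quad|\langle y,x_m\rangle_I|\le(\sqrt{\sigma_*}+\epsilon')\|y\|_I.\tag{8}$$
Fix $p$ and $\lambda>0$. Let $g$ be the real Schwartz function with Fourier transform $p(i\omega)\mathrm e^{-\lambda\omega^2}/(|p(i\omega)|^2+\lambda)$. Extend $x_m$ by zero and put $f=g*x_m$. All derivatives of $f$ are bounded. Stationarity and dominated convergence give, uniformly in $\tau$,
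$$\lim_{L\to\infty}\|x_m-p(-D)f\|_I^2=\int\Big(1-\frac{|p(i\omega)|^2\mathrm e^{-\lambda\omega^2}}{|p(i\omega)|^2+\lambda}\Big)^2d\sigma.$$
As $\lambda\to0$ the integral tends to $\sigma\{\omega:p(i\omega)=0\}\le\sigma_*$. Fix $\lambda$ so that its square root is below $\sqrt{\sigma_*}+\epsilon'/2$.

Let $\chi$ be a smooth cutoff supported inside $I$, equal to $1$ at distance at least $1$ from the endpoints, with derivative bounds independent of $I$. Replacing $f$ by $\chi f$ changes the norm by $O(L^{-1/2})$. Replacing $p$ by $\tilde p$, with the same $f$, changes it by $O(|p-\tilde p|)$.

The unit sphere of polynomials is compact. So for all large $L$, every normalized $p$ and every $\tau$ admit an $f$ with $\|x_m-p(-D)(\chi f)\|_I\le\sqrt{\sigma_*}+\epsilon'$. Integration by parts gives $\langle y,p(-D)(\chi f)\rangle_I=0$, and (8) follows.

*Step 2.* Fix such an $L$. Suppose (7) fails for solutions $(x_j,\phi_j)$ on windows with $V(\tau_j)\to\infty$. Translate the windows to $[0,L]$, and denote the translated references by $x_{m,j}$ and $r_j$.

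Failure of (7) bounds $x_j$, and hence $e_j$, in $L^2$. By (1) and (2), $\phi_j$ and $V$ then have uniformly bounded variation on $[0,L]$. Also $|e_j|\le K$ at some point of the window. Therefore $|\phi_j(0)|\to\infty$. Along a subsequence, $x_j\rightharpoonup x$ in $L^2$, the $x_{m,j}$ converge uniformly, and $\phi_j/|\phi_j(0)|$ converges uniformly to a constant unit vector $v$.

The left side of $\dot x_j-Ax_j=B(\phi_j^{\mathsf T}x_j+r_j)$ converges in distributions. Thus $\dot x=Ax+Bu$ for some distribution $u$. Dividing the same identity by $|\phi_j(0)|$ gives $v^{\mathsf T}x=0$.

In controllable canonical coordinates, $x$ consists of a scalar function and its first $n-1$ derivatives. So $v^{\mathsf T}x=0$ implies $p(D)x=0$ for a nonzero real $p$ of degree at most $n-1$. Applying (8) to $Mx$ gives
$$\limsup_j|\langle Mx_j,x_{m,j}\rangle|\le\sqrt{\sigma_*}\|Mx\|+\epsilon\|x\|<\sqrt{\sigma_*}\|Mx\|+\epsilon(1+\|x\|^2).$$
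The norms are weakly lower semicontinuous, so this contradicts the failure of (7). ∎

**Theorem 5.** *Let $x_m$ be PE and stationary. Then $\mu>0$, and the following hold.*

(i) *If $0<m<\mu$, there is $K=K(m)$ such that all solutions satisfy*
$$V(t)\le K+\max\{V(t_0)-m(t-t_0),\,0\},\qquad t\ge t_0\ge0.\tag{9}$$

(ii) *If $m>\mu$, there is no such $K$.*

(iii) *As $\zeta\to\infty$, $\mathcal T(\zeta,\eta)\le(\zeta-\eta)/\mu+o(\zeta)$ uniformly in $1\le\eta\le\zeta$.*

*Proof of (i).* Apply Lemma 4 to the identity matrix. If $V(\tau)\ge\zeta_0$, then
$$\|e\|_I^2\ge\|x_m\|_I^2+(1-2\epsilon)\|x\|_I^2-2\sqrt{\sigma_*}\|x\|_I-2\epsilon\ge\|x_m\|_I^2-\frac{\sigma_*}{1-2\epsilon}-2\epsilon.$$
For small $\epsilon$ and large $L$ this is at least $m$. So $V$ drops by at least $mL$ on each such window, and (9) holds with $K=\zeta_0+mL$.

*Proof of (ii).* Let $S$ attain the maximum in (6). For $\omega\in S$ set
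$$X_\omega=\frac1L\int_Ix_m\mathrm e^{-i\omega t}dt,\qquad \tilde r_\omega=\frac1L\int_Ir\,\mathrm e^{-i\omega t}dt.$$
The mean of $|X_\omega|_Q^2$ over $\tau\in[0,\infty)$ equals
$$\int\Big|\frac1L\int_0^L\mathrm e^{i(\omega'-\omega)t}dt\Big|^2d\sigma(\omega')\ge\sigma(\{\omega\}).$$
For each $L$ we can therefore choose $\tau$ with $\sum_S|X_\omega|_Q^2\ge\sigma_*-1/L$. Integration by parts gives $X_\omega=h_\omega\tilde r_\omega+O(1/L)$. Hence the real function $\tilde x=\sum_Sh_\omega\tilde r_\omega\mathrm e^{i\omega t}$ satisfies, as $L\to\infty$,
$$\|x_m-\tilde x\|_I^2=\|x_m\|_I^2-\sum_S|X_\omega|_Q^2+O(1/L)\le\mu+o(1).$$

Choose a real $v$ with $v^{\mathsf T}\operatorname{adj}(sI-A)B=-s^{n-1-\#S}\prod_S(s-i\omega)$. Then $v^{\mathsf T}B=-1$ and $v^{\mathsf T}\tilde x=0$. Start from $x(\tau)=\tilde x(\tau)$ and $\phi(\tau)=\rho v$, and put $\xi=x-\tilde x$. On $I$, as long as $|\xi|\le1$, we have $\phi-\rho v=O(1)$ and
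$$\dot\xi=A\xi+B(\rho v^{\mathsf T}\xi+O(1)),$$
with constants independent of $\rho$.

Thus $y=v^{\mathsf T}\xi$ obeys $\dot y=-\rho y+O(1)$, so $y=O(1/\rho)$. The vector $\xi_1=\xi+By$ obeys $\dot\xi_1=(A+Bv^{\mathsf T}A)(\xi_1-By)$, so Gronwall's inequality gives $\xi=O(1/\rho)$. For large $\rho$ this holds on all of $I$. Therefore
$$\lim_{\rho\to\infty}\big(V(\tau)-V(\tau+L)\big)=L\|x_m-\tilde x\|_I^2\le(\mu+o(1))L.$$
Estimate (9) would make this limit at least $mL-K$. Letting $L\to\infty$ gives $m\le\mu$.

Lemma 1 gives (9) with $m=c/T$, so this also proves $\mu>0$.

*Proof of (iii).* By (9), $V\le\eta+K$ after time $(\zeta-\eta)/m$. By (5), the remaining time is bounded independently of $\zeta$ and $\eta\ge1$. Let $m\uparrow\mu$. ∎

Part (ii) realizes the slope $\mu$ on windows of fixed length. The next theorem, proved in Section 4, realizes it over the whole descent. Call $r$ a *multisine* if $r=\sum_{\omega\in\Omega}r_\omega\mathrm e^{i\omega t}$, where $\Omega=-\Omega$ is finite and $r_{-\omega}=\bar r_\omega\ne0$. Then $x_m$ is stationary, with a line of mass $|h_\omega r_\omega|_Q^2$ at each $\omega\in\Omega$.

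**Theorem 6.** *Let $x_m$ be PE and stationary. Suppose that either*

(a) *$\sigma_*=0$, or*

(b) *$r$ is a multisine and the maximum in (6) is attained by some $S\subset\Omega$ with $\#S=n-1$.*

*Then, as $\zeta\to\infty$ and uniformly in $1\le\eta\le\zeta$,*
$$\mathcal T(\zeta,\eta)=\frac{\zeta-\eta}{\mu}+o(\zeta).$$

**Remark 1.** Condition (a) holds if $n=1$, if $n=2$ and there is no line at $0$, or if there are no lines. For a multisine, PE forces $\#\Omega\ge n$. Hence (b) holds if $n$ is odd and $0\notin\Omega$, or if $n$ is even and $0\in\Omega$. No nonresonance condition is imposed on the frequencies. By (5), the asymptotic formula also holds for any fixed $\eta>0$.

## 4. The Slowest Trajectories of Adaptive Systems

### 4.1. References with no line that can be followed

**Theorem 7.** *Let $x_m$ be PE and stationary with $\sigma_*=0$. Every family of solutions with $V(t_0)=\zeta\to\infty$ and $|e(t_0)|^2=o(\zeta)$ satisfies, uniformly in $t\ge t_0$,*
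$$V(t)=\max\{\zeta-\mu(t-t_0),0\}+o(\zeta).$$

*Proof.* The upper bound follows from (9). For the lower bound, fix $\epsilon>0$. Choose $L$ and $\zeta_0$ so that $\|x_m\|_I^2\le\mu+\epsilon$ and (7) holds both for the identity matrix and for $M=Q^{-1}CC^{\mathsf T}$. Below, $K$ is independent of $\epsilon$.

Let $t_j=t_0+jL$, and let $j_*$ be the first index with $V(t_{j_*})<\zeta_0$. For large $\zeta$, (5) gives $t_{j_*}-t_0\le K\zeta$. Then (2) gives $\int_{t_0}^{t_{j_*}}|x|^2\le K\zeta$. Summing (7) over windows, for $j\le j_*$,
$$\Big|\int_{t_0}^{t_j}x^{\mathsf T}Qx_m\Big|+\Big|\int_{t_0}^{t_j}(C^{\mathsf T}x)(C^{\mathsf T}x_m)\Big|\le K\epsilon\zeta.$$

Now $C^{\mathsf T}\dot\phi=-(C^{\mathsf T}x)^2+(C^{\mathsf T}x)(C^{\mathsf T}x_m)$ and $|\phi|\le\sqrt\zeta$. Hence $\int_{t_0}^{t_j}(C^{\mathsf T}x)^2\le K\epsilon\zeta+K\sqrt\zeta$. Applying (3) with $y=x$ gives $\int_{t_0}^{t_j}|x|_Q^2\le K\epsilon\zeta+o(\zeta)$. Expanding $|x-x_m|_Q^2$ in (2), we obtain
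$$V(t_j)\ge\zeta-\mu(t_j-t_0)-K\epsilon\zeta-o(\zeta).$$
By monotonicity this extends to all $t\le t_{j_*}$. For later $t$ the right side is below $\zeta_0=o(\zeta)$. Finally let $\epsilon\to0$. ∎

### 4.2. Trajectories locked onto $n-1$ lines

Under (b) the slowest trajectories follow the lines in $S$ and reject the others. This motion may be unstable, so its initial condition must be selected. We combine classical tools: slow-manifold expansion [10], averaging [11] and Ważewski's retract principle [12]. Passing from a formal solution to a true one is an established idea [13], as is the use of Turrittin's theorem for this purpose [14].

**Theorem 8.** *Assume (b) with $n\ge2$, and let $x_m=\sum_\Omega h_\omega r_\omega\mathrm e^{i\omega t}$ be PE. Put $x_S=\sum_Sh_\omega r_\omega\mathrm e^{i\omega t}$. For every large $\zeta$ there are a solution and a time $t_1$ such that $V(0)\le\zeta$, $V(t_1)\le K$, and on $[0,t_1]$,*
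$$|x-x_S|\le KV^{-1/4},\qquad |V(t)-\zeta+\mu t|\le K\zeta^{3/4}.$$

*Proof. Step 1: coordinates.* The vectors $h_\omega$, $\omega\in S$, together with $B$ form a basis of $\mathbb C^n$. Indeed, a vector annihilating them all corresponds to a polynomial of degree at most $n-2$ with $n-1$ roots. Let $v$ be the real unit vector with $v^{\mathsf T}h_\omega=0$ for $\omega\in S$ and $v^{\mathsf T}B=-b<0$.

We have $Ah_\omega=i\omega h_\omega-B$. Write $AB=\sum_Sa_\omega h_\omega+a_*B$. Then
$$a_\omega\ne0,\qquad C^{\mathsf T}h_\omega\ne0\qquad(\omega\in S).\tag{10}$$
If $a_\omega=0$, the dual basis vector to $h_\omega$ would be a left eigenvector of $A$ annihilating $B$, contrary to controllability. The second claim holds because the Lyapunov equation gives $2\operatorname{Re}C^{\mathsf T}h_\omega=|h_\omega|_Q^2$.

Where $v^{\mathsf T}\phi>0$, introduce $\epsilon=V^{-1/4}$, $y\in\mathbb R$, $\psi\in v^\perp$ and $q=(q_\omega)_{\omega\in S}$ with $q_{-\omega}=\bar q_\omega$ through
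$$x=\xi+\epsilon yB,\qquad \xi=\sum_Sh_\omega(r_\omega+q_\omega)\mathrm e^{i\omega t},\qquad \phi=\epsilon^{-2}\varrho v+\epsilon^{-1}\psi.$$
Here $\varrho=(1-\epsilon^2|\psi|^2-\epsilon^4e^{\mathsf T}Pe)^{1/2}$. With $H=|e|_Q^2/4$, system (1) becomes
$$\begin{aligned}
\dot q_\omega&=\epsilon a_\omega y\,\mathrm e^{-i\omega t},\\
\dot\psi&=-\epsilon(x-vv^{\mathsf T}x)\,C^{\mathsf T}e+\epsilon^4H\psi,\\
\epsilon^2\dot y&=-b\varrho y+\psi^{\mathsf T}x+\epsilon\Big(r-\sum_S(r_\omega+q_\omega)\mathrm e^{i\omega t}\Big)+\epsilon^2a_*y-\epsilon^6Hy,\\
\dot\epsilon&=\epsilon^5H.
\end{aligned}$$
Regard $Y=(q,\psi)$ as a real vector, and abbreviate this as $\dot Y=\epsilon F$, $\epsilon^2\dot y=G$, $\dot\epsilon=\epsilon^5H$.

Call a function *admissible* if it is a polynomial in the state variables whose coefficients are finite trigonometric sums in $t$. The Taylor coefficients of $F,G,H$ in $\epsilon$ are admissible. The Taylor remainders are uniform in $t$ for bounded $(Y,y)$. An admissible function minus its time mean has an admissible primitive in $t$.

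At $\epsilon=0$ we have $G=-by+\psi^{\mathsf T}\xi$. Substitute $y=\psi^{\mathsf T}\xi/b$ and $\epsilon=0$ into $F$ and $H$, and denote their time means by $\bar F_0$ and $\bar H_0$. Then $\bar H_0(0)=\mu/4$ and
$$\bar F_0(q,\psi)=\Big(\big(b^{-1}a_\omega(r_\omega+q_\omega)\psi^{\mathsf T}h_\omega\big)_{\omega\in S},\ -\sum_S\bar h_\omega(\bar r_\omega+\bar q_\omega)(C^{\mathsf T}h_\omega)q_\omega\Big).$$
Thus $\bar F_0(0)=0$. The Jacobian of $\bar F_0$ at $0$ is invertible, by (10) and because the $h_\omega$ form a basis of the complexification of $v^\perp$.

*Step 2: formal reduction.* There is a formal series $\hat y=\sum_{j\ge0}\epsilon^jy_j(t,Y)$ with admissible coefficients such that
$$G=\epsilon^2\mathcal D\hat y,\qquad \mathcal D=\partial_t+\epsilon F\cdot\partial_Y+\epsilon^5H\partial_\epsilon,$$
where $F,G,H$ are evaluated at $y=\hat y$. Indeed, the coefficient of $\epsilon^j$ expresses $by_j$ through $y_0,\dots,y_{j-1}$.

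Next we seek formal series
$$Z=Y+\sum_{j\ge0}\epsilon^{j+1}u_j(t,Y),\qquad \delta=\epsilon+\sum_{j\ge0}\epsilon^{j+5}d_j(t,Y),$$
and $\bar F=\sum_j\delta^j\bar F_j(Z)$, $\bar H=\sum_j\delta^j\bar H_j(Z)$, such that
$$\mathcal DZ=\delta\bar F,\qquad \mathcal D\delta=\delta^5\bar H.$$
The coefficients of $\epsilon^{j+1}$ in the first identity and $\epsilon^{j+5}$ in the second prescribe $\partial_tu_j-\bar F_j(Y)$ and $\partial_td_j-\bar H_j(Y)$. The prescribed functions are admissible and involve only unknowns of lower index. Taking time means determines polynomials $\bar F_j,\bar H_j$, and taking primitives determines admissible $u_j,d_j$. For $j=0$ we recover $\bar F_0$ and $\bar H_0$.

The formal series $f=\bar F/\bar H$ vanishes at the origin, and $\partial_Zf(0,0)$ is invertible. Comparing coefficients therefore gives a formal solution $\hat Z=\sum_{j\ge1}\delta^jZ_j$ of $\delta^4\,dZ/d\delta=f(Z,\delta)$. Put $\hat M(\delta)=\partial_Zf(\hat Z(\delta),\delta)$.

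By the theorem in the Appendix, there is an invertible matrix $\hat R$ of formal Laurent series in a root of $\delta$ such that
$$\delta^{-3}\hat M\hat R-\delta\hat R'=\hat R(\Lambda+J).\tag{11}$$
Here the prime denotes $d/d\delta$ and $J$ is constant. The matrix $\Lambda$ is diagonal, and its entries are finite linear combinations of negative rational powers of $\delta$.

Let $\ell_0\ge3$ bound the pole orders of $\hat R$, $\hat R^{-1}$ and $\Lambda$. All these objects are now fixed. Choose integers
$$\ell>4\ell_0+2|J|,\qquad N>\ell+3\ell_0.$$

*Step 3: truncation.* Truncate each power series above after the index $j=N$. From now on $Z$ and $\delta$ denote the truncated functions, and the other truncations carry a superscript $N$. We work in the region where $|Y|\le1$ and $\epsilon$ is small.

Along a true solution, $w=y-\hat y^N$ satisfies
$$\epsilon^2\dot w=(-b+O(\epsilon))w+O(\epsilon^{N+1})$$
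while $|w|\le1$. Since $\epsilon$ is nondecreasing, $w(0)=0$ implies $|w|\le\epsilon^N$ as long as the solution stays in the region. For such solutions,
$$\dot Z=\delta\big(\bar F^N(Z,\delta)+O(\delta^N)\big),\qquad \dot\delta=\delta^5\big(\bar H^N(Z,\delta)+O(\delta^N)\big).\tag{12}$$
Moreover $Z=Y+O(\epsilon)$ and $\delta=\epsilon+O(\epsilon^5)$.

For small $(Z,\delta)$ we have $\dot\delta\ge\mu\delta^5/8$, so $\delta$ can serve as the independent variable. Taylor's formula shows that $W=Z-\hat Z^N(\delta)$ obeys
$$\delta^4W'=\hat M^NW+O(|W|^2+\delta^N).\tag{13}$$

Let $R$ be $\hat R$ with the powers above $\delta^N$ deleted. Then $R,R^{-1}=O(\delta^{-\ell_0})$, and (11) holds for $R$ and $\hat M^N$ with error $O(\delta^{N-2\ell_0})$.

Since $R$ may be complex, adjoin a real vector $W_1$ solving $\delta^4W_1'=\hat M^NW_1$. Define $X$ by $W+iW_1=\delta^\ell RX$. For $|X|\le2$, (13) gives
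$$\delta X'=(\Lambda+J)X-\ell X+O\big(\delta^{\ell-4\ell_0}+\delta^{N-\ell-3\ell_0}\big).\tag{14}$$
The error tends to zero with $\delta$.

*Step 4: selection of the initial condition.* Split $X=(X_+,X_-)$, where $X_+$ collects the coordinates with $\operatorname{Re}\Lambda_{jj}\to+\infty$ as $\delta\downarrow0$. The other coordinates have $\operatorname{Re}\Lambda_{jj}\le0$ for small $\delta$. Consider the box $|X_+|\le1$, $|X_-|\le1$. By (14) there is $\delta_0>0$ such that, in the box and for $\delta\le\delta_0$,
$$|X_-|'<0\ \text{ where }|X_-|=1,\qquad |X_+|'>0\ \text{ where }|X_+|=1.$$
In the box $Z=O(\delta)$, and so $Y=O(\epsilon)$. For small $\delta_0$, the estimates of Step 3 therefore remain valid while $X$ is in the box and $\delta\le\delta_0$.

Fix $0<\delta_1<\delta_0$. At $t=0$ prescribe $\delta=\delta_1$, $w=0$, $X_-=0$, and any $X_+$ in the closed unit ball. The map $(Y,\epsilon)\mapsto(Z,\delta)$ is a local diffeomorphism at the origin. These data thus determine $W_1$ and a real solution of (1), continuously in $X_+$.

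Suppose every such solution reached $|X_+|=1$ before $\delta=\delta_0$. The crossing is transverse, so the first hitting value of $X_+$ would depend continuously on the initial value. This would retract the ball onto its boundary, which is impossible. Hence some solution stays in the box until the time $t_1$ at which $\delta=\delta_0$. If $X_+$ has no coordinates, this conclusion is immediate.

Along this solution $x-x_S=O(\epsilon)$ and $V=\delta^{-4}+O(1)$. By (12),
$$\frac d{dt}\delta^{-4}=-\mu+O(\delta),\qquad \int_0^{t_1}\delta\,dt\le K\int_{\delta_1}^{\delta_0}\delta^{-4}\,d\delta\le K\delta_1^{-3}.$$
Thus $V(t)=\delta_1^{-4}-\mu t+O(\delta_1^{-3})$ on $[0,t_1]$, and $V(t_1)=O(1)$. Take $\delta_1^{-4}=\zeta-K$, with $K$ large enough that $V(0)\le\zeta$. ∎

*Proof of Theorem 6.* The upper bound is Theorem 5(iii). Under (a), which includes $n=1$, the lower bound follows from Theorem 7.

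Under (b) with $n\ge2$, the steady-state part of $x_m$ is also PE. For that reference, Theorem 8 gives a solution with $V(0)\le\zeta$ and $V(t)\ge\zeta-\mu t-K\zeta^{3/4}$ for all $t\ge0$. Hence
$$\mathcal T(\zeta,\eta)\ge(\zeta-\eta)/\mu-K\zeta^{3/4}.$$
If $x_m$ has a transient, use Dirichlet's approximation theorem to choose $\tau_j\to\infty$ with $\mathrm e^{i\omega\tau_j}\to1$ for all $\omega\in\Omega$. Then $x_m(\tau_j+\cdot)$ converges uniformly to the steady state. Starting from the same error at time $\tau_j$, continuous dependence gives the same lower bound. ∎

## 5. Examples

The scalar example of [7] has $A=-1$, $B=P=1$, $Q=2$ and $r=x_m=3$. There, the time to reduce $|z|$ from $\rho$ to $c\rho$, with $0<c<1$, is bounded below by $(1-c)\rho/\sqrt{765}$ in an invariant region. Here $\mu=18$, and Theorem 6 gives the worst-case time as
$$\frac{(1-c^2)\rho^2}{18}+o(\rho^2).$$

For a second-order example take
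$$A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\qquad r=r_0+\cos t.$$
The line at $0$ has mass $r_0^2$, and the lines at $\pm1$ have total mass $1/4$. So $\mu=1/4$ and $\mathcal T(\zeta,1)\sim4\zeta$ for every fixed $r_0$. Adding power through the bias does not improve the leading term.

Finally, let $n=3$ with $(A,B)$ controllable, and let $r$ be a sum of two sinusoids of distinct positive frequencies. Then $\mu$ is the smaller of their two powers in $x_m$. For a given total power, the leading term of the settling time is least when the two powers are equal.

## 6. Conclusions

The adaptive system (1) is never exponentially stable in the large. Under persistent excitation its worst-case settling time grows quadratically with the initial error. For stationary exciting references the optimal slope of decay is $\mu$, and under either condition of Theorem 6 this slope determines the settling time to leading order.

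For other stationary exciting references, such as zero-mean multisines with even $n\ge4$, we have proved the order of the settling time, the optimal slope and the upper bound with constant $1/\mu$. We have not proved that this constant is attained over the whole descent. Closed-loop reference models are not treated.

## Appendix A. Formal Normal Form

**Theorem (Hukuhara–Turrittin; see [15, Theorem 3.1]).** *Let $E$ be a square matrix over the field $\mathbb C((\delta))$ of formal Laurent series. There are an integer $d\ge1$, an invertible matrix $\hat R$ over $\mathbb C((\delta^{1/d}))$, a constant matrix $J$, and a diagonal matrix $\Lambda$ with entries in $\delta^{-1/d}\mathbb C[\delta^{-1/d}]$ such that*
$$E\hat R-\delta\,\frac{d\hat R}{d\delta}=\hat R(\Lambda+J).$$
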